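\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\eps}{\epsilon}

\title{Differential Privacy for the Fixed-X Knockoff Filter\\ at Nearly Its Own Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-X knockoff filter selects among $p$ variables from as few as $n=2p$ samples. We make it $(\eps,\delta)$-differentially private for every fixed ratio $n/p>2$. With least-squares statistics, privacy holds on all data sets, and finite-sample control of the false discovery rate (FDR) holds for every design, with no bounds on the data, the coefficients or the noise level. On Gaussian designs, reporting up to $k$ variables perturbs the ordinary knockoff statistics by $\tilde O(\eps^{-3}\sqrt{k/n})$ standard errors. The earlier private fixed-X filter perturbs them by at least $\sqrt p/\eps$ standard errors. For fixed $\eps$ our perturbation vanishes when $k\ll n$, and on well-conditioned designs with $k\ll n^{1/5}$ the private and non-private filters select the same set with high probability, both up to logarithmic factors. We also treat the Lasso statistic. The main tool is a semidefinite program that removes influential rows even when every row has constant leverage.
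\end{abstract}

\section{Introduction}

The knockoff filter of Barber and Cand\`es \cite{BC} controls the FDR \cite{BH} of variable selection in the Gaussian linear model. It is valid in finite samples and applies as soon as $n\ge2p$. Pournaderi and Xiang \cite{PX} asked whether it can be run under differential privacy \cite{DMNS}, and pointed to the special difficulty that the knockoff design is itself computed from the private data. They showed that suitably symmetric noise preserves FDR control. However, their sensitivity bound treats the fits on two neighboring data sets as unrelated. The noise added to each least-squares coefficient is therefore at least $\sqrt p/\eps$ standard errors, however large $n$ is. The bound also depends on the data and on the unknown parameters, so the privacy guarantee is only local.

In this work we obtain worst-case privacy with a perturbation that vanishes relative to the standard errors, for any fixed ratio $n/p>2$. There are two obstacles. First, the knockoff design cannot be chosen continuously as a function of the data. We draw it at random and couple the draws on neighboring data sets. Second, when $n$ is proportional to $p$, deleting a typical row changes the Gram matrix by a constant factor in some direction, so the usual stability arguments fail. We introduce a convex certificate which tolerates this. Deleting a row acts on the certificate as one step of Gaussian elimination, and any nearly optimal certificate identifies a set of rows on which the fit is stable in every coordinate. Under the model, this set is determined by the design alone with overwhelming probability. That is what preserves FDR control for every design.

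Other private knockoff methods \cite{CFG,TJ} are of the model-X type and require the distribution of the covariates. The selection guarantees in \cite{CLXZ,GC} assume sparsity, regularity of the design and a minimal signal strength. For least squares without data bounds, the stable estimator of \cite{ISSP} requires leverages of order $\eps^2/\log^2(1/\delta)$, and hence $n\gtrsim p\log^2(1/\delta)/\eps^2$. Private inference on a single coefficient is studied in \cite{ADT,BLMS}. The test in \cite{BLMS} uses $n\gtrsim p\log(1/\delta)/(t\eps)$ samples and time exponential in $t$.

Several ingredients of our method are borrowed. We use propose-test-release \cite{DL}, a ladder of outlier thresholds as in \cite{BHS,ISSP}, and the idea of obtaining private scores from convex relaxations \cite{KMV,HKMN}. Pairwise inner products are a known way to certify robustness to row deletion \cite{RH,DHPT}. Coupled sensitivity of randomized statistics appears in \cite{BGM}, and the view of knockoffs as noise added to least squares appears in \cite{LF}. Our last step is the peeling mechanism \cite{DSZ} in the sign-symmetric form of \cite{XC,CFG}.

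\section{Preliminaries}

\subsection{Fixed-X Knockoff Filter}
The data are $D=(X,y)$ with $X\in\Real^{n\times p}$ and $y\in\Real^n$. Statements about FDR and power refer to the model
\begin{equation}\label{model}
y=X\beta+w,\qquad w\sim\Norm(0,\sigma^2I_n),
\end{equation}
with $X$ fixed and $\beta$, $\sigma>0$ unknown. Statements about privacy use no model. Variable $j$ is null if $\beta_j=0$. The FDR is the expected fraction of nulls among the selected variables, with $0/0=0$. For $S\subseteq[n]$, we write $X_S$ for the rows in $S$ and $\RSS(S)=\min_b\|y_S-X_Sb\|^2$.

\subsubsection{Knockoff Design}
The construction has a tuning vector $s$ with positive entries, which we take to be public. Dividing column $j$ by $\sqrt{s_j}$, we may assume $s=(1,\dots,1)$. With $\Sigma=X^\top X$, a knockoff design is then a matrix $\tilde X$ such that
\begin{equation}\label{gram}
G:=[X\ \tilde X]^\top[X\ \tilde X]=\begin{bmatrix}\Sigma&\Sigma-I\\ \Sigma-I&\Sigma\end{bmatrix}.
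\end{equation}
If $n\ge2p$ and $\Sigma\succ I/2$, the knockoff designs are exactly the matrices
\begin{equation}\label{ko}
\tilde X=X(I-\Sigma^{-1})+\tilde U(2I-\Sigma^{-1})^{1/2},\qquad \tilde U^\top\tilde U=I_p,\quad \tilde U^\top X=0 .
\end{equation}
We always draw $\tilde U$ uniformly at random. The choice of $s$ recommended in \cite{PX} corresponds to $\lambda_{\min}(\Sigma)=1$. Passing to sums and differences of paired coordinates turns $G$ into $\mathrm{diag}(2\Sigma-I,\,I)$. Hence
\begin{equation}\label{ginv}
(G^{-1})_{jj}=(G^{-1})_{j+p,j+p}=\tfrac12+\tfrac14\big((\Sigma-I/2)^{-1}\big)_{jj}.
\end{equation}

\subsubsection{Statistics and the Sign Property}
Let $\hat\theta=G^{-1}[X\ \tilde X]^\top y$ and $\hat\rho=\|y-[X\ \tilde X]\hat\theta\|$. By \eqref{ginv}, each $\hat\theta_j$ has standard error at least $\sigma/\sqrt2$. A map $z\mapsto W$ from $\Real^{2p}$ to $\Real^p$ is \emph{antisymmetric} if swapping $z_j$ and $z_{j+p}$ negates $W_j$ and changes nothing else. Two examples are
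\begin{align}
W_j&=|z_j|-|z_{j+p}|,\label{lcd}\\
W_j&=\mathrm{sgn}(|z_j|-|z_{j+p}|)\max(|z_j|,|z_{j+p}|).\label{csm}
\end{align}
The knockoff rule at level $q$ selects $\{j:W_j\ge T\}$, where $T$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ with
\[
1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.
\]
It selects nothing if there is no such $t$.

\begin{theorem}[\cite{BC}]\label{thm:bc}
If the law of $W$ is unchanged when the signs of any fixed set of null coordinates are flipped, then the knockoff rule has $\mathrm{FDR}\le q$.
\end{theorem}

\subsection{Differential Privacy}
Two data sets are \emph{neighbors} if they differ in one row. Both the covariates and the response of that row may change arbitrarily.

\begin{definition}
Two laws $P,P'$ are $(\eps,\delta)$-close if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$. A mechanism is $(\eps,\delta)$-differentially private if its output laws on any two neighbors are $(\eps,\delta)$-close.
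\end{definition}

\begin{theorem}[\cite{DR,DSZ}]\label{thm:dp}
Consider two input vectors at distance at most $a$ in the indicated norm.
\begin{enumerate}
\item[(a)] ($\ell_1$) Adding i.i.d.\ $\mathrm{Lap}(b)$ noise gives $(a/b,0)$-close outputs.
\item[(b)] ($\ell_\infty$) Adding i.i.d.\ $\mathrm{Lap}(b)$ noise and reporting the index of the maximum gives $(2a/b,0)$-close outputs.
\item[(c)] ($\ell_2$) For $\eps<1$, adding i.i.d.\ Gaussian noise of variance greater than $2\ln(1.25/\delta)a^2/\eps^2$ gives $(\eps,\delta)$-close outputs.
\end{enumerate}
Closeness is preserved by post-processing, and its parameters add under composition. An adaptive composition of $m$ steps that are $(\eps_0,0)$-close is $\big(\eps_0\sqrt{2m\ln(1/\delta)}+m\eps_0(e^{\eps_0}-1),\,\delta\big)$-close.
\end{theorem}

\section{Main Results}

Fix $\gamma,\eps,\delta\in(0,1)$. The letter $C$ denotes constants depending only on $\gamma$, and $C_0$ is a sufficiently large such constant. Set
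\[
\ell=4\ln(n/\delta),\qquad h=\lceil\ell/\eps\rceil,\qquad \mu=C_0\sqrt{\ell/n},\qquad
c=\frac\gamma4,\qquad K=\frac{c}{8\mu},\qquad \kappa=\frac12+\frac\gamma8 .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
$2p\le(1-\gamma)n$ and $h\mu\le1/C_0$.
\end{assumption}

The second condition asks for $n\gtrsim\ell^3/\eps^2$ and does not involve $p$.

\subsection{Sensitivity of the Knockoff Fit}

We first describe a row filter for a matrix $A\in\Real^{n\times d}$, a shift $\lambda\ge0$ and a set of columns $J$. For $S\subseteq[n]$ put
\[
Q_S=A_S^\top A_S-\lambda I,\qquad \psi_j(S)=\sup_b\,\{2b_j-b^\top Q_Sb\}\in(0,\infty].
\]
Deleting rows can only increase $\psi_j$, and $\psi_j(S)=(Q_S^{-1})_{jj}$ when $Q_S\succ0$. The filter looks for a set on which further deletions increase $\psi_j$ very little.

\begin{definition}\label{def:min}
An $L$-\emph{minorant} for column $j$ on $S$ consists of a symmetric matrix $N\in\Real^{n\times n}$, a vector $u\in\Real^n$ and a number $\omega\ge0$, with $N$ supported on $S\times S$ and $u$ on $S$, such that
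\begin{gather}
\|A_Sb-\xi_S\|^2-\lambda\|b\|^2-2\alpha b_j\ \ge\ \xi^\top N\xi-2\alpha u^\top\xi-\omega\alpha^2
\quad\text{for all }b,\xi,\alpha,\label{M1}\\
N_{ii}\ge0,\qquad L^2N_{il}^2\le N_{ii}N_{ll}\quad(i\ne l),\qquad L^2u_i^2\le\omega N_{ii}.\label{M2}
\end{gather}
Let $\omega^*_j(L;A)$ be the infimum of $\omega$ over $L$-minorants on $[n]$, or $\infty$ if there are none.
\end{definition}

The variable $\xi_i$ is a free shift of row $i$, so minimizing the left side of \eqref{M1} over $\xi_i$ deletes that row. Taking $\xi=0$ and $\alpha=1$ shows that
\begin{equation}\label{upper}
\psi_j(S)\le\omega .
\end{equation}

\begin{definition}\label{def:wit}
A \emph{witness} of level $t\in\{0,\dots,h-1\}$ is a family $(N,u^{(j)},\omega_j)_{j\in J}$ of $(4K-t)$-minorants on $[n]$, with a common matrix $N$, such that
\begin{equation}\label{W}
\sum_{i=1}^n\Big(1-\frac{N_{ii}}{c_t}\Big)_+\le t,\qquad
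\omega_j\le e^{2t/K^2}\,\omega^*_j(K+t;A)\quad(j\in J),
\end{equation}
where $c_t=ce^{-t/K^2}$. The \emph{score} is the smallest level at which a witness exists, or $h$ if there is none. If the score is $t<h$, the filter picks a witness of level $t$ by a fixed rule and \emph{retains} the rows with $N_{ii}\ge c_t/2$.
\end{definition}

We run the filter four times. Three runs use $A=X$, $J=[p]$ and $\lambda\in\{0,\frac12,\kappa\}$. The fourth uses $A=[X\ y]$, $J=\{p+1\}$ and $\lambda=0$, for which $\psi_{p+1}(S)=1/\RSS(S)$. Let $\nu(D)$ be the largest of the four scores. If $\nu(D)<h$, let $S_0$ be the set of rows retained by all of the first three runs, and $S_1$ the set retained by all four. Define
\begin{equation}\label{Sdef}
S(D)=\begin{cases}S_0&\text{if }\RSS(S_0)\le(1+h\mu^2)\,\RSS(S_1),\\ S_1&\text{otherwise.}\end{cases}
\end{equation}
Conditions \eqref{M1} and \eqref{M2} are linear matrix inequalities in $(N,u,\omega)$. Thus $\nu(D)$ and $S(D)$ are found by solving $O(ph)$ semidefinite programs of polynomial size. We treat arithmetic and the solution of these programs as exact.

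\begin{theorem}[Sensitivity]\label{thm:sens}
There is a public number $\Delta=C(h\mu)^2=O\big(\ell^3/(\eps^2n)\big)$ such that the following hold for all neighbors $D,D'$.
\begin{enumerate}
\item[(a)] $|\nu(D)-\nu(D')|\le1$.
\item[(b)] If $\nu(D)<h$, then $S=S(D)$ omits at most $8h$ rows, $X_S^\top X_S\succ\kappa I$ and $\RSS(S)>0$. In particular, knockoffs for $X_S$ exist.
\item[(c)] If $\nu(D),\nu(D')<h$, the random knockoff designs on $S(D)$ and $S(D')$ can be coupled so that, with probability at least $1-\delta/4$, the two fits satisfy
\begin{equation}\label{close}
\|\hat\theta-\hat\theta'\|_\infty\le\Delta\hat\rho,\qquad|\hat\rho-\hat\rho'|\le\Delta\hat\rho .
\end{equation}
\end{enumerate}
\end{theorem}

Under the model $\hat\rho$ is of order $\sigma\sqrt n$. One individual therefore moves each of the $2p$ coefficients by $O(\ell^3/(\eps^2\sqrt n))$ standard errors.

Both of our methods start in the same way. Draw $Y\in(0,h)$ with density proportional to $e^{-(\eps/2)|x-h/2|}$. If $\nu(D)\ge Y$, stop and select nothing. Otherwise draw a knockoff design on the rows $S(D)$, keep it secret, and compute $G$, $\hat\theta$ and $\hat\rho$ from these rows.

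\begin{remark}
No deterministic choice of $\tilde U$ is continuous in $X$ when $p\ge4$. Indeed, if $X$ has orthonormal columns, the first column of $\tilde X$ is a unit vector orthogonal to all of them. Such a vector can be chosen continuously over all orthonormal $p$-frames in $\Real^n$ only if $p=1$, $p=n-1$, or $(n,p)\in\{(7,2),(8,3)\}$ \cite{Wh}.
\end{remark}

\subsection{Method I}
This method uses the least-squares fit. Fix a public bound $k\le p$ on the number of discoveries, and let $b=32\Delta\sqrt{k\ell}/\eps$. Let $z$ be $\hat\theta/\hat\rho$ with its entries clipped to $[-1,1]$. In each of $k$ rounds, pick the not yet picked $j$ that maximizes $\max(|z_j|,|z_{j+p}|)$ plus fresh $\mathrm{Lap}(b)$ noise. For each picked $j$, form $\hat z_j$ and $\hat z_{j+p}$ by adding fresh $\mathrm{Lap}(b)$ noise to $z_j$ and $z_{j+p}$. Set the other entries of $\hat z$ to zero.

\begin{theorem}[Privacy]\label{thm:priv1}
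Method I, including the release of $\hat z$, is $(\eps,\delta)$-differentially private on all of $\Real^{n\times(p+1)}$.
\end{theorem}

\begin{theorem}[FDR control]\label{thm:fdr1}
For every $X$, $\beta$ and $\sigma$, the knockoff rule applied to any antisymmetric function of $\hat z$ has $\mathrm{FDR}\le q+2(\delta/n)^4$.
\end{theorem}

Discarding the output independently with probability $\min\{1,2(\delta/n)^4/q\}$ makes the bound exactly $q$.

\subsection{Method II}
This method covers penalized statistics such as the Lasso. It uses public bounds $B$ and $R$. Before anything else, truncate the entries of $X$ at $\pm B/\sqrt n$ and those of $y$ at $\pm B$. After the common first step, compute on the rows $S(D)$
\[
\theta^\star=\underset{\|\theta\|_1\le R}{\arg\min}\ \Big\{\tfrac12\big\|y-[X\ \tilde X]\theta\big\|^2+\mathrm{pen}(\theta)\Big\},
\]
where $\mathrm{pen}$ is a fixed finite convex function that is invariant under the swaps $\theta_j\leftrightarrow\theta_{j+p}$. Release $\theta^\star+e$ with $e\sim\Norm(0,16\ell\Delta_2^2\eps^{-2}I_{2p})$, where
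\[
\Delta_2^2=\frac{8R}{\gamma}\Big(2\Delta B\sqrt n+34hB^2\Big(\frac1{\sqrt n}+\frac Rn\Big)\Big).
\]

\begin{theorem}[Privacy]\label{thm:priv2}
Method II is $(\eps,\delta)$-differentially private on all of $\Real^{n\times(p+1)}$.
\end{theorem}

\begin{theorem}[FDR control]\label{thm:fdr2}
For every $X$, $\beta$ and $\sigma$, the knockoff rule applied to any antisymmetric function of $\theta^\star+e$ has
\[
\mathrm{FDR}\le q+2(\delta/n)^4+\Prob(\text{the truncation changes the data}).
\]
\end{theorem}

\section{Power}

We now compare the private methods with the ordinary filter on the full data.

\begin{definition}
A design is \emph{regular} if $\Sigma\succeq I$ and, for each $\lambda\in\{0,\frac12,\kappa\}$, the matrices $\Psi=(\Sigma-\lambda I)^{-1}$ and $H=X\Psi X^\top$ satisfy
\[
H_{ii}\le1-\gamma/2,\qquad|H_{il}|\le\mu\quad(i\ne l),\qquad|(X\Psi)_{ij}|\le\mu\sqrt{\Psi_{jj}} .
\]
\end{definition}

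The condition $\Sigma\succeq I$ says only that $s$ was not chosen too large. Leverages of constant size are allowed.

\begin{lemma}\label{lem:gauss}
If the rows of $X$ are i.i.d.\ centered Gaussian with any covariance, then the probability that $\Sigma\succeq I$ and $X$ is not regular is at most $\delta$.
\end{lemma}

\begin{theorem}[Power]\label{thm:power}
Let $X$ be regular, assume \eqref{model}, and put $\tau=2b\ell$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, Method I does not stop, it uses all $n$ rows, all its Laplace variables are at most $\tau/2$ in magnitude, and
\[
\tau\hat\rho\le\sigma\tau_*,\qquad\text{where}\quad\tau_*=2\tau\sqrt n\le C\,\frac{\ell^{9/2}}{\eps^3}\sqrt{\frac kn}\ .
\]
\item[(b)] Use the statistic \eqref{lcd}, and let $W$ be its non-private value computed from $z$. Suppose that, for some $t>0$, at most $k$ indices have $\max(|z_j|,|z_{j+p}|)\ge t$ and
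\[
1+\#\{j:W_j\le-t+\tau\}\le q\,\#\{j:W_j\ge t+\tau\}.
\]
On the event in (a), Method I then selects every $j$ with $W_j\ge t+\tau$.
\item[(c)] Use the statistic \eqref{csm}. Let $\Gamma=\max_j\Sigma_{jj}$ and suppose $\|\beta\|_\infty\le\sigma\sqrt{\gamma n}/4$. With probability at least
\[
1-\delta-C\sqrt\Gamma\,\frac{k^{5/2}\ell^5}{\eps^3\sqrt n}\ ,
\]
Method I selects exactly the same set as the non-private filter that uses the same knockoff design and keeps the $k$ statistics of largest magnitude.
\end{enumerate}
\end{theorem}

The restriction to $k$ statistics in (c) has no effect when at most $k$ of the $|W_j|$ reach the non-private threshold.

Method II shares the first step. So for regular $X$, outside an event of probability $\delta$ and provided nothing is truncated, it releases the ordinary penalized estimate plus $e$. If $R\le\sqrt n$ and $B$, $\ell$, $1/\eps$ are polylogarithmic in $n$, each entry of $e$ has variance $\tilde O(R/\sqrt n)$.

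\begin{remark}
The factor $\sqrt{k/n}$ is the natural one. Private estimation of $k$ regression coefficients, even with no other covariates, has minimax error of order at least $\sqrt{k/n}/\eps$ standard errors per coefficient \cite{CWZ}. We do not claim that our powers of $\eps$ and $\ell$ are optimal, and the constants have not been tuned for practice. The Lasso with $R\gtrsim\sqrt n$ and the boundary case $n=2p$ are not covered.
\end{remark}

\appendix
\section{Appendix: Privacy Proofs}

In this appendix the constants $C$ do not depend on $C_0$, which is chosen last. By Assumption \ref{ass}, we may take $h\mu$ and $h\ell/n$ smaller than any given constant depending on $\gamma$. In particular,
\begin{equation}\label{Kbig}
K\ge40h/\sqrt c,\qquad 17h\le\gamma n/2 .
\end{equation}
We use the tail bounds $\Prob(\chi^2_m\ge2m+3x)\le e^{-x}$ and $\Prob(\chi^2_m\le m/2)\le e^{-m/16}$ \cite{LM}.

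A minorant on $S$ is also a minorant on any larger set, for any matrix that agrees with $A$ on $S$. This is because extra rows only increase the left side of \eqref{M1}. The next lemma goes in the other direction.

\begin{lemma}\label{lem:pivot}
Let $(N,u,\omega)$ be an $L$-minorant on $S$ with $L\ge2$, and let $r\in S$. There is an $(L-1)$-minorant $(N',u',\omega')$ on $S\setminus\{r\}$ with
\[
\omega'\le(1+L^{-2})\,\omega,\qquad N'_{ii}\ge(1-L^{-2})N_{ii}\quad(i\ne r).
\]
The matrix $N'$ depends only on $N$ and $r$.
\end{lemma}
\textbf{Proof:}
Set $\xi_r=(Ab)_r$ in \eqref{M1}, which removes row $r$ from the left side. If $N_{rr}=0$, then $u_r$ and row $r$ of $N$ vanish by \eqref{M2}, and nothing needs to change. Otherwise, bound the right side below by its minimum over $\xi_r$. This gives \eqref{M1} on $S\setminus\{r\}$ with
\[
N'_{il}=N_{il}-\frac{N_{ir}N_{rl}}{N_{rr}},\qquad u'_i=u_i-\frac{u_rN_{ri}}{N_{rr}},\qquad\omega'=\omega+\frac{u_r^2}{N_{rr}} .
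\]
The two stated bounds follow from \eqref{M2}. For distinct $i,l\ne r$, so do
\[
|N'_{il}|\le(L^{-1}+L^{-2})\sqrt{N_{ii}N_{ll}},\qquad|u'_i|\le(L^{-1}+L^{-2})\sqrt{\omega N_{ii}} .
\]
Since $\omega'\ge\omega$ and $(L^{-1}+L^{-2})/(1-L^{-2})=1/(L-1)$, condition \eqref{M2} holds with $L-1$. \hfill$\square$

\begin{lemma}\label{lem:filter}
The filter of Definition \ref{def:wit} has the following properties.
\begin{enumerate}
\item[(i)] The scores of two matrices that differ in one row differ by at most one.
\item[(ii)] If the score is less than $h$, the retained set $S$ omits at most $2h$ rows. For every $j\in J$ and every $V\subseteq S$ with $|S\setminus V|\le20h$,
\[
\psi_j(V)\le\big(1+C(h\mu)^2\big)\,\psi_j(S)<\infty .
\]
\end{enumerate}
\end{lemma}
\textbf{Proof:}
(i) Let $A$ and $A'$ differ in row $r$, and let $A$ have a witness of level $t\le h-2$. Apply Lemma \ref{lem:pivot} at $r$ to each of its minorants. We get $(4K-t-1)$-minorants for $A'$ with a common matrix $N'$. For $i\ne r$ we have $N'_{ii}/c_{t+1}\ge N_{ii}/c_t$, so the sum in \eqref{W} grows by at most one.

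Applying Lemma \ref{lem:pivot} instead to minorants for $A'$ gives $\omega_j^*(K+t;A)\le e^{1/K^2}\omega_j^*(K+t+1;A')$. Therefore
\[
\omega'_j\le e^{1/K^2}\omega_j\le e^{(2t+2)/K^2}\,\omega_j^*(K+t+1;A'),
\]
and $A'$ has a witness of level $t+1$. As scores never exceed $h$, (i) follows by symmetry.

(ii) Let $t<h$ be the score. Each omitted row contributes more than $1/2$ to the sum in \eqref{W}, so at most $2t$ rows are omitted. Fix $j$ and eliminate these rows by Lemma \ref{lem:pivot}. By \eqref{Kbig}, the result is a $3K$-minorant $(N,u,\omega)$ on $S$ with
\begin{equation}\label{near}
N_{ii}\ge c/4\quad(i\in S),\qquad\omega\le e^{4h/K^2}\,\omega_j^*(K+t;A).
\end{equation}
Eliminating also the rows of $S\setminus V$ and using \eqref{upper} gives
\begin{equation}\label{Vup}
\psi_j(V)\le e^{20h/K^2}\omega .
\end{equation}
It remains to show that $\psi:=\psi_j(S)$ is close to $\omega$. Write $\psi=(1-x)\omega$ with $0\le x<1$. We show that a large $x$ would yield a minorant that contradicts \eqref{near}.

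Since $\psi<\infty$, there is a vector $b^*$ with $Q_Sb^*=e_j$ and $b^*_j=\psi$. Let $a=A_Sb^*$, extended by zeros outside $S$. Replacing $b$ by $b+\alpha b^*$ shows that \eqref{M1} is equivalent to
\begin{equation}\label{centered}
\|A_Sb-\xi_S\|^2-\lambda\|b\|^2-\xi^\top N\xi+2\alpha(u-a)^\top\xi+(\omega-\psi)\alpha^2\ge0\quad\text{for all }b,\xi,\alpha .
\end{equation}
Take $b=0$ and $\xi$ supported on one index $i\in S$. This gives
\begin{equation}\label{gap}
(u_i-a_i)^2\le(1-N_{ii})(\omega-\psi)\le x\omega .
\end{equation}
Next, for $\vartheta\in[0,1]$, replace $\alpha$ by $(1-\vartheta)\alpha$ in \eqref{centered}. It follows that \eqref{M1} also holds for $N$ together with
\[
\bar u=u-\vartheta(u-a),\qquad\bar\omega=\psi+(1-\vartheta)^2(\omega-\psi).
\]
Note that $(1-2\vartheta x)\omega\le\bar\omega\le(1-\vartheta x)\omega$.

We may assume $x>0$. Choose $\vartheta=\min\{1,\sqrt{c/x}/(6K)\}$. Then $\vartheta x\le1/(6K)$, so $\bar\omega\ge0.99\,\omega$. By \eqref{M2}, \eqref{near} and \eqref{gap}, for $i\in S$,
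\[
|\bar u_i|\le\sqrt{\omega N_{ii}}\Big(\frac1{3K}+2\vartheta\sqrt{\frac xc}\Big)\le\frac2{3K}\sqrt{\omega N_{ii}}\le\frac{\sqrt{\bar\omega N_{ii}}}{K+t}\ ,
\]
where the last step uses $t\le K/40$. Thus $(N,\bar u,\bar\omega)$ is a $(K+t)$-minorant on $S$, and hence on $[n]$. So $\omega_j^*(K+t;A)\le(1-\vartheta x)\omega$. Comparing with \eqref{near} gives $\vartheta x\le4h/K^2$. For either value of $\vartheta$ this implies
\[
x\le\frac{576\,h^2}{cK^2}\le0.36 .
\]
Together with \eqref{Vup} and $K=c/(8\mu)$, this proves (ii). \hfill$\square$

\subsection{Sensitivity (Theorem \ref{thm:sens})}
\textbf{Proof:}
Part (a) follows from Lemma \ref{lem:filter}(i).

For (b), the set $S_1\subseteq S(D)$ omits at most $8h$ rows. By Lemma \ref{lem:filter}(ii), each $\psi_j(S_1)$ is finite in each run. If $\psi_j$ is finite for every column $j$, then $Q\succeq0$ and every $e_j$ lies in the range of $Q$, so $Q\succ0$. The run with $\lambda=\kappa$ thus gives $X_{S_1}^\top X_{S_1}\succ\kappa I$, and the fourth run gives $\RSS(S_1)>0$. Both properties pass to supersets of $S_1$.

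For (c), put $\eta=(h\mu)^2$ and note that $h/n$ and $\ell/n$ are at most $\eta$. Let $D$ and $D'$ differ in row $r$, and let $V=(S_1\cap S_1')\setminus\{r\}$. This set omits at most $17h$ rows, and the two data sets agree on it. We compare each of the two fits with a common fit on $V$.

\emph{Step 1: small increments.}
Write $S=S(D)$. For $U\in\{V,S\}$ let $\Sigma_U=X_U^\top X_U$, and let $G_U$ be given by \eqref{gram}. As in (b), $\Sigma_V\succ\kappa I$. So $\Sigma_U^{-1}$ and $G_U^{-1}$ have norm at most $C$. The set $S$ lies between $V$ and the set retained by each of the first three runs. Lemma \ref{lem:filter}(ii) for $\lambda=0$ and $\lambda=\frac12$, together with \eqref{ginv}, therefore gives
\begin{equation}\label{incr}
(\Sigma_V^{-1}-\Sigma_S^{-1})_{jj}\le C\eta,\qquad(G_V^{-1}-G_S^{-1})_{jj}\le C\eta
\end{equation}
for all diagonal entries. The fourth run and \eqref{Sdef} give
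\begin{equation}\label{rss}
0<\RSS(V)\le\RSS(S)\le(1+h\mu^2)\RSS(S_1)\le(1+C\eta)\RSS(V).
\end{equation}

\emph{Step 2: the coefficients without knockoffs.}
Let $M_U$ be the orthogonal projection of $\Real^n$ onto the vectors that are supported on $U$ and orthogonal to the columns of $X_U$. The range of $M_V$ lies in that of $M_S$, so $M_S-M_V$ is a projection, of rank $|S\setminus V|$. Let
\[
d_j=X_V\Sigma_V^{-1}e_j-X_S\Sigma_S^{-1}e_j ,
\]
with both terms extended by zeros. Direct calculation gives $M_Sd_j=d_j$, $M_Vd_j=0$ and
\begin{equation}\label{haus}
\|d_j\|^2=(\Sigma_V^{-1}-\Sigma_S^{-1})_{jj}.
\end{equation}
Let $\hat\beta_U=X_U^+y_U$ be the least-squares estimate on $U$. By \eqref{incr} and \eqref{rss},
\begin{equation}\label{beta}
|\hat\beta_{V,j}-\hat\beta_{S,j}|=|d_j^\top(M_S-M_V)y|\le\|d_j\|\sqrt{\RSS(S)-\RSS(V)}\le C\eta\sqrt{\RSS(V)} .
\end{equation}

\emph{Step 3: the coupling.}
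By \eqref{Kbig}, $|V|\ge2p+\gamma n/2$. Fix a knockoff design $\tilde X_V$ for $X_V$. Extend it to $S$ by copying the rows of $X$ indexed by $S\setminus V$. This adds the same matrix to all four blocks of \eqref{gram}, so the extension $\tilde X_S$ is a knockoff design for $X_S$. Write $\bar X_U=[X_U\ \tilde X_U]$.

By \eqref{ko}, a uniformly random knockoff design on $U$ has the law of $O\tilde X_U$, where $O$ is a uniformly random orthogonal map fixing the columns of $X_U$. Regressing $y_U$ on $O\bar X_U$ gives the same coefficients and residual norm as regressing $O^\top y_U$ on $\bar X_U$. The vector $O^\top y_U$ is $X_U\hat\beta_U$ plus a residual of length $\sqrt{\RSS(U)}$ and uniformly random direction. We realize this direction as $M_Ug/\|M_Ug\|$, using one vector $g\sim\Norm(0,I_n)$ for both sets. The fit on $U$ then has the correct law and equals
\[
\hat\theta_U=(\hat\beta_U,0)+f_U\zeta_U,\qquad\hat\rho_U=f_Ur_U,
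\]
where
\[
f_U=\frac{\sqrt{\RSS(U)}}{\|M_Ug\|},\qquad\zeta_U=\bar X_U^+g_U-(X_U^+g_U,0),\qquad r_U=\|g_U-\bar X_U\bar X_U^+g_U\| .
\]

\emph{Step 4: the estimates.}
The matrix $\bar X_V$ consists of rows of $\bar X_S$, so \eqref{haus} also holds with $\bar X$ and $G$ in place of $X$ and $\Sigma$. By \eqref{incr}, the entries of $\zeta_S-\zeta_V$ are centered Gaussians of variance at most $C\eta$. The entries of $\zeta_V$ have variance at most $C$. The differences $\|M_Sg\|^2-\|M_Vg\|^2$ and $r_S^2-r_V^2$ are $\chi^2$ variables with at most $17h$ degrees of freedom. The variable $r_V^2$ is $\chi^2$ with at least $\gamma n/2$ degrees of freedom. Hence, outside an event of probability at most $Cne^{-\ell}\le\delta/8$,
\[
\|\zeta_S-\zeta_V\|_\infty\le C\sqrt{\eta\ell},\qquad\|\zeta_V\|_\infty\le C\sqrt\ell,\qquad\gamma n/4\le r_V^2\le\|M_Vg\|^2\le4n,
\]
and both differences are at most $C(h+\ell)\le C\eta n$.

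With \eqref{rss}, these bounds show that $f_S/f_V$ and $\hat\rho_S/\hat\rho_V$ are within $C\eta$ of one. They also give $\sqrt{\RSS(V)}\le C\hat\rho_V$ and $f_V\le C\hat\rho_V/\sqrt n$. Using \eqref{beta} and $\ell/n\le\eta$,
\begin{align*}
\|\hat\theta_S-\hat\theta_V\|_\infty&\le\|\hat\beta_S-\hat\beta_V\|_\infty+f_S\|\zeta_S-\zeta_V\|_\infty+|f_S-f_V|\,\|\zeta_V\|_\infty\\
&\le C\hat\rho_V\big(\eta+\sqrt{\eta\ell/n}+\eta\sqrt{\ell/n}\big)\le C\eta\,\hat\rho_V .
\end{align*}
Now repeat the construction for $D'$ with the same $\tilde X_V$ and the same $g$. The fit on $V$ is identical in the two cases, so the triangle inequality gives \eqref{close}. \hfill$\square$

\subsection{Method I (Theorem \ref{thm:priv1})}
\textbf{Proof:}
Fix neighbors $D,D'$. Within $(0,h)$, a unit shift changes the density of $Y$ by a factor of at most $e^{\eps/2}$. Each of the intervals $(0,1)$ and $(h-1,h)$ has mass
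\[
\frac{e^{\eps/2}-1}{2(e^{\eps h/4}-1)}\le\frac\delta2 .
\]
By Theorem \ref{thm:sens}(a), the decisions to stop are therefore $(\eps/2,\delta/2)$-close. If either score equals $h$, both runs stop with probability at least $1-\delta/2$, and we are done.

Suppose both scores are below $h$. We claim that, for any two fits satisfying \eqref{close}, the laws of $\hat z$ are $(\eps/2,\delta/4)$-close. Averaging over the coupling of Theorem \ref{thm:sens}(c) then shows that the unconditional laws are $(\eps/2,\delta/2)$-close. Composition with the decision to stop proves the theorem.

To prove the claim, note that clipping is $1$-Lipschitz, and that multiplying a number by $a>0$ changes its clipped value by at most $|a-1|$. So \eqref{close} implies $\|z-z'\|_\infty\le2\Delta$. By Theorem \ref{thm:dp}(a,b), each of the $k$ picks and each of the $k$ released pairs is $(\eps_0,0)$-close, with $\eps_0=4\Delta/b=\eps/(8\sqrt{k\ell})$. Since $\ln(4/\delta)\le\ell$, the $2k$ steps together are $(\eps',\delta/4)$-close with $\eps'\le2\eps_0\sqrt{k\ell}+4k\eps_0^2\le\eps/2$. \hfill$\square$

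\subsection{Method II (Theorem \ref{thm:priv2})}
\textbf{Proof:}
Truncation maps neighbors to neighbors. By the previous proof and Theorem \ref{thm:dp}(c), it suffices to show that \eqref{close} implies $\|\theta^\star-\theta^{\star\prime}\|\le\Delta_2$.

Let $v=[X\ \tilde X]^\top y=G\hat\theta$, computed on $S=S(D)$. By \eqref{gram},
\[
v_j=(X_S^\top y_S)_j,\qquad v_{j+p}=v_j-(\hat\theta_j-\hat\theta_{j+p}).
\]
The sets $S(D)$ and $S(D')$ each have at most $17h$ rows outside their common part $V$. Also $\hat\rho\le B\sqrt n$. Hence
\[
\|v-v'\|_\infty\le34hB^2/\sqrt n+2\Delta B\sqrt n,\qquad\max_{i,j}|G_{ij}-G'_{ij}|\le34hB^2/n .
\]
Theorem \ref{thm:sens}(b) gives $G\succeq(\gamma/4)I$. Adding the first-order optimality conditions of the two problems, with $d=\theta^{\star\prime}-\theta^\star$, yields
\[
\frac\gamma4\|d\|^2\le d^\top Gd\le d^\top\big((G-G')\theta^{\star\prime}-(v-v')\big)\le2R\Big(R\max_{i,j}|G_{ij}-G'_{ij}|+\|v-v'\|_\infty\Big).
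\]
This is the required bound. \hfill$\square$

\section{Appendix: FDR Control Proofs}

\subsection{Method I (Theorem \ref{thm:fdr1})}
\textbf{Proof:}
The first three runs of the filter see only $X$. If one of them has score $h$, nothing is ever selected. Otherwise $S_0$ is a deterministic set that omits at most $6h$ rows, and $X_{S_0}^\top X_{S_0}\succ\kappa I$ by Lemma \ref{lem:filter}(ii). The data on $S_0$ follow the model \eqref{model}.

Consider the ideal procedure that never stops and always uses the rows $S_0$. Its knockoff design is independent of $y$. Given that design, $\hat\theta\sim\Norm((\beta,0),\sigma^2G^{-1})$ independently of $\hat\rho$. Swapping coordinates $j$ and $j+p$ for a set of nulls $j$ preserves both $(\beta,0)$ and $G$, and hence the law of $z$. The picks depend on $z$ only through the swap-invariant maxima, and the added noise is i.i.d. So the law of $\hat z$ is preserved as well. By antisymmetry and Theorem \ref{thm:bc}, the ideal procedure has $\mathrm{FDR}\le q$.

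For a fixed $E\subseteq S_0$, the variable $(\RSS(S_0)-\RSS(S_0\setminus E))/\sigma^2$ is $\chi^2$ with at most $|E|$ degrees of freedom. There are at most $e^{h\ell}$ sets with $|E|\le2h$. So with probability at least $1-e^{-\ell}$, all these variables are at most $10h\ell$. Also $\RSS(S_0)/\sigma^2$ is $\chi^2$ with at least $n/2$ degrees of freedom, so it is at least $n/4$ with probability at least $1-e^{-\ell}$. On these two events,
\[
\RSS(S_0)\le(1+50h\ell/n)\,\RSS(S_0\setminus E)\le(1+h\mu^2)\,\RSS(S_0\setminus E)\quad\text{for all }|E|\le2h .
\]
Since $|S_0\setminus S_1|\le2h$, rule \eqref{Sdef} then chooses $S_0$ whenever $\nu(D)<h$. Using the same randomness, Method I either selects nothing or agrees with the ideal procedure. Its FDR is therefore at most $q+2e^{-\ell}=q+2(\delta/n)^4$. \hfill$\square$

\subsection{Method II (Theorem \ref{thm:fdr2})}
\textbf{Proof:}
First consider the method without truncation. Up to a constant, its objective is $\frac12(\theta-\hat\theta)^\top G(\theta-\hat\theta)+\mathrm{pen}(\theta)$. The minimizer is unique, and $G$, the penalty and the constraint are invariant under swaps. So the map $\hat\theta\mapsto\theta^\star$ commutes with swaps. As observed in \cite{PX}, adding i.i.d.\ noise preserves the swap invariance of the law. The previous proof now gives $\mathrm{FDR}\le q+2(\delta/n)^4$. The methods with and without truncation agree unless the truncation changes the data. \hfill$\square$

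\section{Appendix: Power Proofs}

\subsection{Gaussian Designs (Lemma \ref{lem:gauss})}
\textbf{Proof:}
The design has the same law as $OX$, where $O$ is an independent uniformly random orthogonal matrix. Condition on $X$ with $\Sigma\succeq I$. The rotation leaves $\Psi$ unchanged, and it replaces $H$ by $OHO^\top$ and $X\Psi$ by $OX\Psi$. For $\lambda\le\kappa$,
\[
\|H\|\le\frac1{1-\kappa}\le3,\qquad\frac{\mathrm{tr}\,H}n\le\frac{p}{n(1-\kappa)}\le1-\frac{3\gamma}4,\qquad\|X\Psi e_j\|^2\le3\Psi_{jj}.
\]
A $1$-Lipschitz function of a uniform unit vector in $\Real^n$ deviates from its mean by more than $x$ with probability at most $2e^{-c'nx^2}$, where $c'$ is an absolute constant \cite{Ve}.

Apply this to $v^\top OHO^\top v$ for $v=e_i$ and $v=(e_i\pm e_l)/\sqrt2$. Each of these is a $6$-Lipschitz function of $O^\top v$ with mean $\mathrm{tr}\,H/n$. An off-diagonal entry is half the difference of two of them. Apply the same bound to $e_i^\top OX\Psi e_j$, which has mean zero and is $\sqrt{3\Psi_{jj}}$-Lipschitz. For large $C_0$, a union bound over these $O(n^2)$ quantities gives all three conditions with probability at least $1-\delta$. \hfill$\square$

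\subsection{Comparison with the Non-Private Filter (Theorem \ref{thm:power})}
\textbf{Proof:}
(a) Consider a run with $Q=Q_{[n]}\succ0$. Minimizing the left side of \eqref{M1} over $b$ shows that
\[
N=I-AQ^{-1}A^\top,\qquad u^{(j)}=AQ^{-1}e_j,\qquad\omega_j=(Q^{-1})_{jj}
\]
satisfy \eqref{M1}. By \eqref{upper}, $\omega_j\le\omega_j^*(K;A)$. Since $4K=c/(2\mu)$, this family is a witness of level zero provided that
\[
N_{ii}\ge c,\qquad|N_{il}|\le2\mu\quad(i\ne l),\qquad|u_i^{(j)}|\le\mu\sqrt{\omega_j}.
\]
For the first three runs these bounds follow from regularity.

For the fourth run, let $M=I-X\Sigma^{-1}X^\top$ and $\hat r=My/\|My\|$. Then $N=M-\hat r\hat r^\top$ and $u^{(p+1)}=\sqrt{\omega_{p+1}}\,\hat r$. The vector $\hat r$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. So $\|\hat r\|_\infty\le\mu$ with probability at least $1-2ne^{-\ell}$, and the bounds hold again.

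A witness of level zero has all $N_{ii}\ge c$, so no row is omitted. Hence $\nu(D)=0$, the method does not stop, and $S(D)=[n]$. There are at most $n^2$ Laplace variables, and each exceeds $b\ell$ in magnitude with probability $e^{-\ell}$. For the fit on all rows, $G\succeq I$ and $\hat\rho^2/\sigma^2\sim\chi^2_{n-2p}$. So outside an event of probability $O(ne^{-\ell})$,
\begin{equation}\label{typ}
\sigma\sqrt{\gamma n/2}\le\hat\rho\le2\sigma\sqrt n,\qquad\|\hat\theta-(\beta,0)\|_\infty\le\sigma\sqrt{2\ell} .
\end{equation}
The total failure probability is at most $\delta$. Substituting the values of $b$ and $\Delta$ gives the bound on $\tau_*$.

(b) Let $m_j=\max(|z_j|,|z_{j+p}|)$, and let $\widehat W$ be the private statistic. Suppose some $j$ with $W_j\ge t+\tau$ is not picked. Then each of the $k$ picked indices $i$ has $m_i\ge m_j-\tau\ge t$. Together with $j$, this gives $k+1$ such indices, a contradiction.

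Picked indices satisfy $|\widehat W_j-W_j|\le\tau$, and the others have $\widehat W_j=0$. Hence
\[
\{j:\widehat W_j\ge t\}\supseteq\{j:W_j\ge t+\tau\},\qquad\{j:\widehat W_j\le-t\}\subseteq\{j:W_j\le-t+\tau\}.
\]
The threshold condition thus holds for $\widehat W$ at $t$, and so also at the smallest $|\widehat W_j|$ that is at least $t$. Every $j$ with $\widehat W_j\ge t$ is therefore selected.

(c) By \eqref{typ} and the bound on $\beta$, no clipping occurs. Order the $2p$ numbers $Z_i=|\hat\theta_i|/\sigma$ decreasingly. The maxima of the $k$ leading pairs have rank at most $2k-1$. Suppose the gap between ranks $r$ and $r+1$ exceeds $\tau_*$ for every $r\le2k-1$. On the event in (a), the method then picks the $k$ leading pairs, and the noise changes neither their order nor the signs of their statistics. The knockoff rule depends only on this order and these signs, so the two selections agree.

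It remains to bound the probability of a small gap. Given the other coordinates, $\hat\theta_i/\sigma$ is Gaussian with variance $1/G_{ii}\ge1/\Gamma$. The standard normal density $\phi$ and upper tail $\bar\Phi$ satisfy $\phi(x)\le(1+x_+)\bar\Phi(x)$, and hence $\phi(x)\le3\sqrt\ell\,\bar\Phi(x)+e^{-\ell}$ for all $x$. So, conditionally on the other coordinates and for every $x\ge0$,
\[
\Prob(x\le Z_i\le x+\tau_*)\le\tau_*\sqrt\Gamma\,\big(3\sqrt\ell\,\Prob(Z_i\ge x)+2e^{-\ell}\big).
\]
Let $x_{i,r}$ be the $r$-th largest of the $Z_l$ with $l\ne i$. If the gap at rank $r$ is at most $\tau_*$, then $x_{i,r}\le Z_i\le x_{i,r}+\tau_*$ for some $i$. Almost surely, exactly $r$ indices satisfy $Z_i\ge x_{i,r}$. Summing over $i$ and over $r\le2k-1$ bounds the probability of a small gap by $Ck^2\tau_*\sqrt{\Gamma\ell}$, which proves (c). \hfill$\square$

\end{document}
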